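# The cost of simultaneous approximate tracking for a system of identical quantum particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical quantum particles with different controlled potentials, driven by one scalar control. We estimate the $L^1$ norm of the control needed to track, in modulus and with a fixed precision, $n$ arbitrary unitary curves of bounded speed on a fixed number of levels. On an interval, take a smooth non-resonant drift and controlled potentials bounded in $C^s$, all potentials keeping their regularity under even reflection at the endpoints. The smallest cost that such a family can have is $n^{1/\kappa+o(1)}$, where $\kappa=\max(1,1/s)+1+1/(2s+1)$. For Lipschitz potentials the exponent is $3/7$. For a class of independent random smooth potentials, the cost is almost surely $n^{1/2+o(1)}$. We also prove the lower bound $n^{1/(d+2)-o(1)}$ for uniformly Lipschitz potentials on any bounded domain of $\mathbf R^d$.

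## 1 Introduction

### 1.1 Physical context

Consider $n$ identical non-interacting particles in a bounded domain $\Omega$, exposed to one external field. The field need not act on all of them in the same way, so each particle has its own controlled potential $W_j$:

$$i\partial_t\psi_j=-\Delta\psi_j+V\psi_j+u(t)W_j\psi_j,\qquad \psi_j|_{\partial\Omega}=0,\qquad 1\le j\le n. \tag{1}$$

Building on [1, 8], Chambrion [6] proved that, under non-resonance and connectedness conditions, one control can make every particle follow its own curve of unitary operators, approximately and up to phases. He also estimated the $L^1$ norm of this control [6, Proposition 4.3]. Apart from a truncation order and a smallest coupling coefficient, his bound is $n^{3/2}$ times the total length of the curves, hence of order $n^{5/2}$ for curves of bounded length.

The $L^1$ norm is the natural cost here, since transfers can be made with arbitrarily small $L^p$ norm when $p>1$ [3]. The later $L^1$ estimates of [2, 3] concern a single equation. Ensembles depending on a parameter are studied in [7, 12], and time-optimal control of independent spins in [10]. We know of no earlier lower bound for (1) that grows with $n$ and holds for all choices of the $W_j$ in a ball of a Hölder space.

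We determine how far the dependence on $n$ can be improved on an interval. The best exponent is positive, it is smaller than $1/2$, and it depends on the regularity of the $W_j$. This growth is specific to identical particles. If the drifts are different and jointly non-resonant, and the couplings are bounded below, the cost stays bounded (Remark 4.1).

### 1.2 Mathematical framework

Except in Theorem 1.3, $\Omega=(0,\pi)$. Let $A=-d^2/dx^2+V$ with Dirichlet conditions. Its eigenvalues are $\lambda_1<\lambda_2<\cdots$, with real normalized eigenfunctions $\phi_k$. We use two hypotheses.

* **(H1)** $V$ is the restriction of a real, smooth, even, $2\pi$-periodic function.
* **(H2)** The $\lambda_k$ are $\mathbf Q$-linearly independent.

Hypothesis (H2) is the non-resonance condition of [6], and it is generic under (H1). Indeed, a nontrivial finite integer combination $\sum a_k\lambda_k(V)$ is analytic in $V$. Its derivative at $0$ in the direction $\cos 2kx$ is $-a_k/2$, so Baire's theorem applies.

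For $s>0$, let $\mathcal W_s$ be the unit ball of the real, even, $2\pi$-periodic functions of class $C^{m,s-m}$, where $m=\lceil s\rceil-1$. Thus $s=1$ means Lipschitz. For $s\le1$, evenness and periodicity put no restriction on a potential defined on $[0,\pi]$.

We write $\Phi_j(t)$ for the propagator of (1), and $B_j$ for the matrix with entries $b_j(k,l)=\langle\phi_k,W_j\phi_l\rangle$. The orthogonal projection on $E_N=\operatorname{span}(\phi_1,\dots,\phi_N)$ is $P_N$.

Fix $N\ge2$, $0<\epsilon\le1/3$ and $\delta>0$. A *reference curve* is a $\pi$-Lipschitz map $c:[0,1]\to U(E_N)$ with $c(0)=I$. A piecewise constant control $u:[0,T]\to[-\delta,\delta]$ *tracks* $(c_1,\dots,c_n)$ if there is a continuous nondecreasing surjection $\tau:[0,T]\to[0,1]$ such that, for all $j\le n$ and $l\le N$:

* (i) $\big||\langle\phi_k,\Phi_j(t)\phi_l\rangle|-|\langle\phi_k,c_j(\tau(t))\phi_l\rangle|\big|\le\epsilon$ for all $t$ and $k$;
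* (ii) $\|\Phi_j(T)\phi_l-c_j(1)\phi_l\|\le\epsilon$.

The time $T$ is free. The *tracking cost* is

$$\mathcal C(W_1,\dots,W_n)=\sup_{c_1,\dots,c_n}\ \inf\{\|u\|_{L^1}: u\text{ tracks }(c_1,\dots,c_n)\}.$$

By Duhamel's formula, $\mathcal C\ge 1/(3\|W_1-W_2\|_\infty)$, so no upper bound holds for all families. The questions are how small the cost can be, and how large it typically is.

### 1.3 Main results

Put
$$\mu=\max(1,1/s),\qquad \kappa=\mu+1+\frac1{2s+1}.$$

**Theorem 1.1.** *Assume (H1) and let $s>0$.*

*(a) As $n\to\infty$, uniformly over $W_1,\dots,W_n\in\mathcal W_s$ and over $\delta$,*
$$\mathcal C(W_1,\dots,W_n)\ge n^{1/\kappa-o(1)}.$$
*This remains true if only the final condition (ii) is required.*

*(b) Assume also (H2). For every large $n$ there exist $W_1,\dots,W_n\in\mathcal W_s$ such that*
$$\mathcal C(W_1,\dots,W_n)\le C\,n^{1/\kappa}(\log n)^{s+9},$$
*where $C$ depends only on $V,s,N,\epsilon$.*

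Each term of $\kappa$ has a meaning. A control of norm $L$ reaches about $L^\mu$ levels, and it can act about $L$ times on each of them. Each action can usefully involve about $L^{1/(2s+1)}$ transitions from that level.

The exponent $1/\kappa$ tends to $1/2$ as $s\to\infty$. This limit is attained without any design of the potentials.

**Theorem 1.2.** *Assume (H1) and (H2). Let $W_0$ be real, smooth, even and $2\pi$-periodic. Let $(v_f)_{f\ge1}$ be positive numbers, decaying faster than any power of $f$, with $4\sum_f v_f\le\inf_k|\langle\phi_k,W_0\phi_{k+1}\rangle|$. Set*
$$W_j(x)=W_0(x)+2\sum_{f\ge1}v_f\,\xi_{j,f}\cos fx,$$
*where the $\xi_{j,f}$ are independent and uniform on $[-1,1]$. Then, almost surely,*
$$\mathcal C(W_1,\dots,W_n)=n^{1/2+o(1)}.$$

The infimum in the hypothesis is positive for $W_0=\cos x$, by Proposition 2.1(c). In higher dimension we prove only a lower bound, which we do not claim to be sharp.

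**Theorem 1.3.** *Let $\Omega\subset\mathbf R^d$ be a bounded domain and $V\in L^\infty(\Omega,\mathbf R)$. Define $\mathcal C$ with any ordered orthonormal eigenbasis of $-\Delta+V$. Uniformly over real potentials with $\|W_j\|_\infty\le1$ and $\|\nabla W_j\|_\infty\le1$,*
$$\mathcal C(W_1,\dots,W_n)\ge n^{1/(d+2)-o(1)}.$$

### 1.4 Content of the paper

Section 2 bounds the order of a Galerkin approximation in terms of $\|u\|_{L^1}$, in the spirit of [4]. Section 3 proves the lower bounds by encoding the effect of a control with few bits. Counting arguments are familiar in quantum control, see for instance [13]. Our encoding stores the short-range terms of the Dyson series and samples the long-range ones. The sampling is Maurey's empirical method [17]; a similar device is used for Hamiltonian simulation in [5].

Section 4 reduces tracking to changing one sign on an arbitrary subset of the particles, using a form of the convexification of [1, 8]. Section 5 proves Theorem 1.1(b). Section 6 proves Theorem 1.2 with the composite pulses of [9, 14, 16]. Both constructions split the label of a particle into an address and a part that is treated in parallel at all addresses. This idea is classical for table lookup, see [15].

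The letter $C$ denotes constants independent of $n$, of $j$ and of the control. The Pauli matrices are $\sigma_1,\sigma_2,\sigma_3$.

## 2 Order of the Galerkin approximations

### 2.1 The coupling matrices

Let $W$ be a bounded potential, with matrix $B$ in the basis $(\phi_k)$, and put $w_f=\frac1\pi\int_0^\pi W\cos fx\,dx$. In the basis $e_k=\sqrt{2/\pi}\sin kx$, the matrix of $W$ is
$$B^0(k,l)=w_{|k-l|}-w_{k+l}.$$
A matrix has *bandwidth* $J$ if its entries vanish for $|k-l|>J$.

**Proposition 2.1.** *Assume (H1). The signs of the $\phi_k$ can be chosen so that the following hold.*

*(a) The compression of $B-B^0$ to the indices $k,l\ge m$ has norm at most $C\|W\|_\infty/m$.*

*(b) If $W\in\mathcal W_s$, then $B=\sum_{\nu\ge0}B^{(\nu)}$, where $B^{(\nu)}$ has bandwidth $2^\nu$ and $\|B^{(\nu)}\|\le C2^{-s\nu}$.*

*(c) The numbers $\gamma_k=\langle\phi_k,2\cos x\,\phi_{k+1}\rangle$ satisfy $\inf_k|\gamma_k|>0$.*

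*Proof.* Let $Q(l,k)=\langle e_l,\phi_k\rangle$, so that $B=Q^*B^0Q$. The eigenvalue equation reads
$$(k^2-l^2)Q(l,k)=\sum_{l'}\langle e_l,(V+k^2-\lambda_k)e_{l'}\rangle\,Q(l',k).$$
We have $|\lambda_k-k^2|\le\|V\|_\infty$. By (H1), the kernel on the right therefore decays faster than any power of $|l-l'|$, uniformly in $k$.

Suppose that $|Q(l,k)|\le C_p(1+|k-l|)^{-p}$, which is true for $p=0$. Since $|k^2-l^2|\ge k|k-l|$, we get $|Q(l,k)|\le C'_pk^{-1}(1+|k-l|)^{-p-1}$ for $l\ne k$. Choose $Q(k,k)\ge0$. Induction on $p$ and the normalization of $\phi_k$ give
$$|Q(l,k)-\delta_{kl}|\le C_p\,k^{-1}(1+|k-l|)^{-p}\qquad\text{for every }p.$$

By Schur's test, the restriction of $Q-I$ to the columns $k\ge m$ has norm at most $C/m$. This gives (a).

The same test shows that $Q$ is within $CJ^{-s}$ of a matrix of bandwidth $J$. By Jackson's theorem, $W\in\mathcal W_s$ is uniformly within $CJ^{-s}$ of an even trigonometric polynomial of degree $J$. Hence $B$ is within $CJ^{-s}$ of a matrix of bandwidth $3J$, and a dyadic telescoping sum gives (b).

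By (a), $\gamma_k\to1$, so for (c) it remains to prove $\gamma_k\neq0$. The Wronskian $\omega=\phi_k\phi_{k+1}'-\phi_k'\phi_{k+1}$ vanishes at $0$ and $\pi$, and $\omega'=(\lambda_k-\lambda_{k+1})\phi_k\phi_{k+1}$. Its interior critical points are the zeros of $\phi_k$ and $\phi_{k+1}$. These zeros are simple and interlace, so $\omega$ has the same strict sign at all of them, and hence on $(0,\pi)$. Therefore
$$(\lambda_k-\lambda_{k+1})\gamma_k=2\int_0^\pi\omega\sin x\,dx\ne0.\qquad\square$$

### 2.2 Galerkin approximation

Let $\Phi^M_j$ be the propagator of $P_M(A+uB_j)P_M$ on $E_M$.

**Proposition 2.2.** *There is an integer $M=M(L)$ such that, for all controls with $\|u\|_{L^1}\le L$,*
$$|\langle\phi_1,(\Phi_j(T)-\Phi_j^M(T))\phi_1\rangle|\le C/\log L$$
*when $L$ is large. One can take $M\le L^{\mu+o(1)}$ in the setting of Theorem 1.1, and $M\le L^{d+o(1)}$ in that of Theorem 1.3.*

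*Proof.* Let $\chi$ be a real diagonal operator with $\chi\phi_1=\phi_1$ and $\chi=P_M\chi$. If $\psi=\Phi_j\phi_1$, then
$$i\partial_t(\chi\psi)=P_M(A+uB_j)P_M\,\chi\psi+uP_M[\chi,B_j]\psi .$$
By Duhamel's formula, the quantity to be estimated is at most $L\|[\chi,B_j]\|$.

On the interval, take $\chi\phi_k=\max(0,1-(k-1)/M)\phi_k$. The matrix $B_j^{(\nu)}$ is block tridiagonal for blocks of length $2^\nu$. On two adjacent blocks, $\chi$ varies by at most $2^{\nu+1}/M$. Thus
$$\|[\chi,B_j]\|\le C\sum_\nu2^{-s\nu}\min(1,2^\nu/M)\le CM^{-1/\mu}\log M.$$
Choose $M=\lceil(L\log^2L)^\mu\rceil$.

In dimension $d$, add a constant to $V$ so that $V\ge0$. Put $R=L\log L$ and $G=(1+A/R^2)^{-1}$. For $f,g\in L^2(\Omega)$,
$$\langle f,[G,W_j]g\rangle=R^{-2}\int_\Omega\nabla W_j\cdot\big(\overline{Gf}\,\nabla Gg-Gg\,\nabla\overline{Gf}\big).$$
Since $\|\nabla Gf\|\le R\|f\|$, we get $\|[G,W_j]\|\le2/R$.

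Take $\chi=h(G)$, where $h\in C_c^\infty(1/4,2)$ equals $1$ on $[1/2,1]$. Fourier inversion and the bound $\|[e^{itG},W_j]\|\le2|t|/R$ give $\|[\chi,W_j]\|\le C/R$. Finally, $\chi\phi_k=0$ when $\lambda_k\ge3R^2$. Comparison with a cube containing $\Omega$ shows that at most $CR^d$ eigenvalues are smaller than $3R^2$. $\square$

## 3 Lower bounds for the $L^1$ norm of the control

### 3.1 Counting in the Galerkin approximations

**Proposition 3.1.** *Let $L$ be a large integer and $M\le L^C$. Let $A$ be real diagonal and $B_1,\dots,B_n$ Hermitian of norm at most $1$, all of size $M$. Suppose that, for every $S\subset\{1,\dots,n\}$, some control with $\|u\|_{L^1}\le L$ gives*
$$|\langle\phi_1,\Phi^M_j(T)\phi_1\rangle|\le0.4\quad(j\in S),\qquad |\langle\phi_1,\Phi^M_j(T)\phi_1\rangle|\ge0.6\quad(j\notin S).$$
*Then $n\le ML^{2+o(1)}$. If the $B_j$ have decompositions as in Proposition 2.1(b), then $n\le ML^{1+\frac1{2s+1}+o(1)}$.*

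*Proof.* We begin with the second assertion. Put $J=L^{1/(2s+1)}$, so that $J^{-2s}=J/L$. Fix $S$ and a corresponding control $u$. Below, $B$ is any one of the $B_j$.

*Step 1: expansion.* Cut $[0,T]$ into $L$ intervals $\mathcal I$ with $\int_{\mathcal I}|u|\le1$. Put $D(t)=e^{itA}$, and let $Y_{\mathcal I}$ be the unitary propagator of $uDBD^*$ across $\mathcal I$. Its Dyson series is the identity plus the sum, over $q\ge1$ and $\nu=(\nu_1,\dots,\nu_q)$, of
$$Y_{\mathcal I,\nu}=(-i)^q\int_{t_1>\dots>t_q,\ t_a\in\mathcal I}\ \prod_{a=1}^q u(t_a)D(t_a)B^{(\nu_a)}D(t_a)^*\,dt.$$
With $|\nu|=\sum\nu_a$, we have $\|Y_{\mathcal I,\nu}\|\le C^q2^{-s|\nu|}/q!$.

Keep only the terms with
$$q\le q_0=\lceil3\log L/\log\log L\rceil,\qquad|\nu|\le\nu_0=\lceil6s^{-1}\log_2L\rceil.$$
The discarded terms have total norm at most
$$\sum_{q>q_0}\frac{C^q}{q!}+2^{-s\nu_0/2}\sum_q\frac{C^q}{q!}\le L^{-3+o(1)}.$$
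The number of kept terms is $Z\le q_0\binom{\nu_0+q_0}{q_0}=L^{o(1)}$. Call a kept term *short* if $2^{|\nu|}\le J$, and *long* otherwise.

*Step 2: short terms.* Since $D(t)$ is diagonal,
$$Y_{\mathcal I,\nu}(k_0,k_q)=\sum_{k_1,\dots,k_{q-1}}\theta_{\mathcal I}(k_0,\dots,k_q)\prod_{a=1}^qB^{(\nu_a)}(k_{a-1},k_a).$$
The coefficients $\theta_{\mathcal I}$ have modulus at most $1$ and do not depend on $B$. Only the paths with $|k_a-k_{a-1}|\le2^{\nu_a}$ contribute. A short term is therefore described, for all particles at once, by at most $3^qMJ$ coefficients.

*Step 3: long terms.* Draw $t_1>\dots>t_q$ in $\mathcal I$ with density proportional to $\prod|u(t_a)|$. (If $u=0$ on $\mathcal I$, there is nothing to do.) Then
$$Y_{\mathcal I,\nu}=\mathbf E\Big[\omega\prod_{a=1}^qD(t_a)B^{(\nu_a)}D(t_a)^*\Big],$$
where the scalar $\omega$ satisfies $|\omega|\le1/q!$ and does not depend on $B$. The random matrix in brackets has norm at most $CJ^{-s}=C\sqrt{J/L}$.

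Replace the expectation by the mean of $m=\lceil ZJ\log L\rceil$ samples. Use independent samples for different pairs $(\mathcal I,\nu)$, and the same samples for all particles. The resulting change $\Delta_{\mathcal I}$ in the series satisfies, for every fixed vector $v$,
$$\mathbf E\Delta_{\mathcal I}=0,\qquad\mathbf E\|\Delta_{\mathcal I}v\|^2\le\rho\|v\|^2,\qquad\rho=\frac{CZJ}{mL}\le\frac C{L\log L}.\tag{2}$$
Each sample is described by $\omega$ and the $qM$ diagonal entries of the $D(t_a)$.

*Step 4: the code.* Round all the numbers of Steps 2 and 3 to a grid of mesh $L^{-K}$. The approximate series is Lipschitz in these numbers, with a constant polynomial in $L$. For a large fixed $K$, the resulting matrix is thus
$$\widetilde Y_{\mathcal I}=Y_{\mathcal I}+\Delta_{\mathcal I}+\mathcal E_{\mathcal I},\qquad\|\mathcal E_{\mathcal I}\|\le L^{-2}.$$
The rounded numbers form a code whose length in bits is at most
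$$C\,LZ\,\big(3^{q_0}MJ+m(q_0M+1)\big)\log L=MLJ\cdot L^{o(1)}.\tag{3}$$

*Step 5: accuracy.* Take all products in chronological order. By (2) and independence, $\prod(Y_{\mathcal I}+\Delta_{\mathcal I})\phi_1$ has second moment at most $(1+\rho)^L$. Its mean is the unit vector $\prod Y_{\mathcal I}\phi_1$. Its variance is therefore at most $(1+\rho)^L-1=o(1)$.

Applied to an independent random vector, each of the factors $Y_{\mathcal I}+\Delta_{\mathcal I}$ and $\widetilde Y_{\mathcal I}$ multiplies the root mean square norm by at most $1+\rho+L^{-2}$. By telescoping, the errors $\mathcal E_{\mathcal I}$ contribute $O(1/L)$. Uniformly in $j$, we obtain
$$\mathbf E\Big\|\prod\widetilde Y_{\mathcal I}\phi_1-\prod Y_{\mathcal I}\phi_1\Big\|^2=o(1).$$
Averaging over $j$ shows that, for some choice of the samples, this norm is smaller than $0.1$ for all but $n/10$ particles.

*Step 6: counting.* The matrices $B_j^{(\nu)}$ are fixed. So the code determines the set of indices $j$ for which $|\langle\phi_1,\prod\widetilde Y_{\mathcal I}\phi_1\rangle|<1/2$. By Step 5, this set differs from $S$ in at most $n/10$ places. A Hamming ball of radius $n/10$ has at most $2^{n/2}$ elements, so at least $2^{n/2}$ codes occur. By (3), $n\le MLJ\cdot L^{o(1)}$.

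For the first assertion, do not decompose $B$. Treat every Dyson term of order $1\le q\le q_0$ as long, and take $J=L$. Every sample then has norm at most $1=\sqrt{J/L}$, and Steps 3 to 6 apply unchanged. $\square$

### 3.2 Proof of the lower bounds

Let $L>\mathcal C(W_1,\dots,W_n)$ be a large integer. Given $S$, let $c_j$ rotate $\phi_1$ into $\phi_2$ for $j\in S$, and let $c_j\equiv I$ otherwise. By (ii), some control of norm at most $L$ makes $|\langle\phi_1,\Phi_j(T)\phi_1\rangle|$ at most $1/3$ on $S$ and at least $2/3$ off $S$.

Propositions 2.2 and 3.1 give $n\le L^{\kappa+o(1)}$ on the interval and $n\le L^{d+2+o(1)}$ in dimension $d$. This proves Theorem 1.1(a) and Theorem 1.3.

For every $s$, the potentials of Theorem 1.2 lie in a fixed multiple of $\mathcal W_s$. Rescaling $u$ and letting $s\to\infty$ gives the lower bound in Theorem 1.2.

## 4 Infinite dimensional tracking

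From now on we assume (H1) and (H2).

### 4.1 Averaging

A *mask* is a finitely supported Hermitian matrix $X$ with zero diagonal, of one of two types.

* **(M1)** The nonzero entries lie on pairwise disjoint pairs $\{k,l\}$, called edges, and have modulus at most $1$.
* **(M2)** $X$ is real, its nonzero entries join a set $F$ of levels to its complement, and $\sum_lX(k,l)^2\le1/4$ for every $k\in F$.

A *pulse* with mask $X$ and duration $\theta$ acts on particle $j$ by $\exp(-i\theta\,B_j\circ X)$, where $\circ$ is the entrywise product. By a pulse *on* given disjoint edges we mean one whose mask equals $1$ on these edges. It acts on the plane of $\{k,l\}$ by $e^{-i\theta b_j(k,l)\sigma_1}$.

A *program* is a finite sequence of pulses, and its duration is the sum of theirs. Reversing the order and replacing each $X$ by $-X$ inverts a program exactly, for every particle.

**Proposition 4.1.** *(a) For every mask $X$ and bounded matrix $B$, $\|B\circ X\|\le4\|B\|$.*

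*(b) Let $U_j(\theta)$, $0\le\theta\le\ell$, be the evolution under a program of duration $\ell>0$, and let $\rho>0$. There is a piecewise constant $u:[0,T]\to[-\delta,\delta]$ with $\|u\|_{L^1}\le5\ell$ such that*
$$\|e^{itA}\Phi_j(t)\phi_l-U_j(\ell t/T)\phi_l\|\le\rho\qquad(t\le T,\ j\le n,\ l\le N).$$

*Proof.* Let all the masks be supported in $\{1,\dots,m\}^2$, with $m\ge N$. For type (M1), let $F$ consist of one end of each edge. Take independent random signs $\zeta_l$ for $l\notin F$. For $k\in F$, put
$$\zeta_k=\sum_lX(k,l)\zeta_l\quad\text{(type M1)},\qquad\zeta_k=\tfrac12\operatorname{Im}\prod_{l\notin F}\big(1+2iX(k,l)\zeta_l\big)\quad\text{(type M2)}.$$
The second expression is the Riesz product of Salem and Zygmund [18], and its modulus is at most $\sqrt e/2$. In both cases $|\zeta_k|\le1$, and $\mathbf E[\zeta_k\bar\zeta_l]=X(k,l)$ for $k\in F$, $l\notin F$.

On the torus $\mathbf T^m$, define
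$$\Psi_\pm(z)=\mathbf E\prod_{k\in F}\big(1\pm\operatorname{Re}(\zeta_k\bar z_k)\big)\prod_{l\notin F}\big(1+\operatorname{Re}(\zeta_l\bar z_l)\big),\qquad\Psi_X=2(\Psi_+-\Psi_-).$$
The $\Psi_\pm$ are nonnegative trigonometric polynomials of mean $1$. Integrating one variable at a time gives
$$\int|\Psi_X|\le4,\qquad\int\Psi_X(z)\,z_k\bar z_l\,dz=X(k,l)\quad\text{for all }k,l.\tag{4}$$
The second identity persists if more variables are added. It expresses $B\circ X$ as the integral, against $\Psi_X$, of unitary conjugates of $P_mBP_m$. This proves (a).

For (b), let $X_\theta$ be the mask in use at time $\theta$. For small $h>0$, set
$$u(t)=h\,\Psi_{X_{ht}}(e^{it\lambda_1},\dots,e^{it\lambda_m}),\qquad0\le t\le T=\ell/h.$$
Then $|u|\le\delta$. By (H2) and equidistribution, $\limsup_{h\to0}\|u\|_{L^1}\le4\ell$.

In the variable $\theta=ht$, the operator $Y=e^{itA}\Phi_j(t)$ solves $iY'=G_hY$, with $G_h$ bounded uniformly in $h$. Put $\Gamma_h(\theta)=\int_0^\theta(G_h-B_j\circ X)$. By (H2) and (4), each entry of $\Gamma_h$ tends to $0$ uniformly in $\theta$. Its $l$-th column is dominated by $C|b_j(\cdot,l)|\in\ell^2$. Hence $\sup_\theta\|\Gamma_hP_m\|\to0$.

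The curve $y=U_j\phi_l$ is Lipschitz and stays in $E_m$, and $(Y^*y)'=iY^*\Gamma_h'y$. An integration by parts gives $Y^*y\to\phi_l$ uniformly. It remains to approximate $u$ in $L^1$ by a piecewise constant control. $\square$

### 4.2 Reduction to a change of sign

A *selector* of $S\subset\{1,\dots,n\}$ with error $\eta$ is a program that does not involve the levels $1,\dots,N$ and has the following effect on $\phi_{N+1}$. The image is within $\eta$ of $-\phi_{N+1}$ for $j\in S$, and within $\eta$ of $\phi_{N+1}$ for $j\notin S$.

**Proposition 4.2.** *Let $0<b_0<1$, and assume $b_0\le|b_j(k,k+1)|\le1/b_0$ for all $j$ and all $k\le N$. There are $\eta_0,K>0$, depending only on $N,\epsilon,b_0$, with the following property. If every $S$ has a selector of duration at most $\ell$ and error at most $\eta_0$, then $\mathcal C(W_1,\dots,W_n)\le K(1+\ell)$.*

*Proof.* Put $\rho=\epsilon/9$. Let $\mathcal R$ be the reflection of $E_{N+1}$ that fixes $E_N$. We first suppose that $\mathcal R$ can be applied exactly to any set of particles.

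We use the Chow–Rashevskii theorem in the following form. If $\mathcal G$ generates $\mathfrak{su}(N+1)$ and $r>0$, then the finite products $\prod e^{\Xi_a}$ with $\Xi_a\in\mathbf R\mathcal G$ and $\sum\|\Xi_a\|\le r$ form a neighbourhood of $I$. We apply it to two generating sets:

* $\mathcal G_1$, the skew-Hermitian matrices with zero diagonal supported on one edge $\{k,k+1\}$, $k\le N$;
* $\mathcal G_2=\{\Xi\in\mathfrak{su}(N+1):\mathcal R\Xi\mathcal R=-\Xi\}$.

Fix couplings $\mathbf b=(b(k,k+1))_{k\le N}$ in the allowed range. Every $g$ in a small neighbourhood $\mathcal O$ of $I$ in $SU(N+1)$ is a product of factors
$$e^{\Xi}=e^{\Xi/2}\,\mathcal R\,e^{-\Xi/2}\,\mathcal R,\qquad\Xi\in\mathcal G_2,$$
with $\sum\|\Xi\|\le\rho$. Shrinking $\mathcal O$, we may write each $e^{\Xi/2}$ as a $\mathcal G_1$-product of total length at most $\rho b_0^2$. The set $\mathcal O$ does not depend on $\mathbf b$. Realize this product by pulses for the couplings $\mathbf b$, and realize $e^{-\Xi/2}$ by the inverse program.

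We obtain a word in pulses and reflections with two properties.

1. With the reflections and the couplings $\mathbf b$, it produces $g$. Along the way, it moves unit vectors of $E_N$ by at most $3\rho$.
2. Without the reflections, and for any allowed couplings, it produces exactly $I$. Along the way, it moves unit vectors by at most $\rho$.

Choose an integer $m\ge\pi/\rho$ such that $g\oplus(\det g)^{-1}\in\mathcal O$ whenever $g\in U(E_N)$ and $\|g-I\|\le\pi/m$. The pairs $(g,\mathbf b)$ form a compact set. By continuity, there is a finite list of words such that each pair is served by one of them, with final error at most $\rho/m$ on $E_N$ and with $4\rho$ in place of $3\rho$.

For $a=1,\dots,m$, assign to particle $j$ a word that serves its couplings and $g=c_j(\frac am)c_j(\frac{a-1}m)^{-1}$. Run all the words of the list in turn, applying the reflections of each word only to the particles assigned to it. After step $a$, the image of $\phi_l$ is within $a\rho/m$ of $c_j(\frac am)\phi_l$. During this step, it is within $6\rho$ of $c_j(\tau)\phi_l$ for every $\tau\in[\frac{a-1}m,\frac am]$.

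The number $K_0$ of reflections and the total duration of the pulses depend only on $N,\epsilon,b_0$. Replace each reflection by a selector with error $\eta_0=\rho/K_0$. This adds at most $\rho$ to the error. While a selector runs, the evolution is unitary and fixes $E_N$ pointwise, so the distance from the state to any vector of $E_N$ is constant.

Proposition 4.1 now gives a control of norm at most $K(1+\ell)$ with $\|e^{itA}\Phi_j(t)\phi_l-c_j(\tau(t))\phi_l\|\le8\rho$. Since $e^{itA}$ is diagonal, (i) holds. Extend $u$ by zero until $\|(e^{-iTA}-I)P_N\|\le\rho$, which happens by recurrence. Then (ii) holds as well. $\square$

**Remark 4.1.** Suppose instead that the particles have different drifts, whose concatenated spectra are $\mathbf Q$-linearly independent. The proof of Proposition 4.1 applies to their direct sum, so each particle can be given its own masks of type (M1). The $\mathcal G_1$-products realizing the increments of the $c_j$ can then be run in parallel. For bounded potentials with $|b_j(k,k+1)|\ge b_0$ for $k\le N$, the cost is bounded independently of $n$.

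## 5 The lower bound is attained

We prove Theorem 1.1(b). Throughout, $n$ is large.

### 5.1 Choice of the potentials

Put
$$R=n^{1/\kappa},\quad a_1=\lceil\mu\log_2R\rceil,\quad a_2=\lceil\log_2R\rceil,\quad J=\lceil R^{1/(2s+1)}\rceil,\quad\eta=(\log n)^{-3}.$$
Since $n\le2^{a_1+a_2}J\le8n$, we can give the particles distinct labels
$$(\alpha,\beta,r)\in\{0,1\}^{a_1}\times\{0,1\}^{a_2}\times\{1,\dots,J\}.$$

For $p,r\ge1$, define
$$g_p=6p+1,\qquad f_r=6r-1,\qquad(h_p,m_p)=\begin{cases}(6p-3,\ 2^p)&\text{if }s\ge1,\\(6\cdot2^p-3,\ 1)&\text{if }s<1.\end{cases}$$
The frequencies $h_p,g_p,f_r$ are distinct odd integers larger than $1$. They are congruent to $0,1,2$ modulo $3$, respectively.

Let $k_0$ be the least power of two above $R^\mu(\log n)^{s+5}$. If $s\ge1$, put $k_1=k_0$. If $s<1$, let $k_1$ be the least power of two above $(\log n)^{4/(1-s)}$. Let $\mathcal D$ be the set of powers of two in $[k_1,k_0)$.

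To the particle $j$ with label $(\alpha,\beta,r)$ we assign
$$F_j=\{h_p:\alpha_p=1\}\cup\{g_p:\beta_p=1\}\cup\{f_r\}\cup\mathcal D,$$
$$W_j(x)=2w_1\cos x+2\eta\sum_{f\in F_j}f^{-s}\cos fx.$$
The constant $w_1>0$ is chosen so that the first term has Hölder norm $1/2$. Since $|F_j|\le C\log n$, the second term has Hölder norm $O(\log^{-2}n)$. Thus $W_j\in\mathcal W_s$.

By Proposition 2.1(c), the couplings satisfy the hypothesis of Proposition 4.2 with a fixed $b_0$. It suffices to construct, for every $S$, a selector of duration at most $CR(\log n)^{s+9}$ and error $O(1/\log n)$.

### 5.2 Transfer to the level $k_0$

For $k=N+1,\dots,k_1-1$, apply a pulse on $\{k,k+1\}$ of duration $\pi/(2w_1|\gamma_k|)$. Proposition 2.1(a), applied to $W_j-2w_1\cos x$, gives
$$|b_j(k,k+1)-w_1\gamma_k|\le\eta\,\mathbf 1_{2k+1\in F_j}+\frac C{k\log^2n}.$$
The deviations of the rotation angles from $\pm\pi/2$ therefore sum to $O(1/\log n)$.

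If $s<1$, continue with a pulse on $\{k,2k\}$ of duration $\pi k^s/(2\eta)$, for each $k\in\mathcal D$ in increasing order. Since $3k\notin F_j$, we have $b_j(k,2k)=\eta k^{-s}+O(1/k)$. These deviations sum to at most $Ck_1^{s-1}/\eta=O(1/\log n)$.

For every particle, this program sends $\phi_{N+1}$ to $\phi_{k_0}$, up to a phase and an error $O(1/\log n)$. Its duration is at most $Ck_0$ if $s\ge1$, and at most $C(k_1+k_0^s/\eta)$ if $s<1$. Both bounds are at most $CR(\log n)^{s+9}$.

### 5.3 Reading the label

The next pulses involve only levels $k\ge k_0$. We compute their effect with $B_j^0$ in place of $B_j$, and estimate the error in Section 5.4. All frequencies are smaller than $k_0$, so on these levels $B^0_j(k,l)=w_{|k-l|}$.

*Reading $\alpha$.* Put
$$k(\alpha)=k_0+\sum_p\alpha_pm_ph_p.$$
These levels are distinct because $m_{p+1}h_{p+1}\ge2m_ph_p$. They form a subset $\mathcal M$ of $k_0+3\mathbf Z$.

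For $p=1,\dots,a_1$ and, for each $p$, for $m=0,\dots,m_p-1$, apply a pulse of duration $\pi h_p^s/(2\eta)$ on all the edges
$$\{k,k+h_p\},\qquad k=k_0+\sum_{p'<p}\alpha'_{p'}m_{p'}h_{p'}+mh_p,\qquad\alpha'\in\{0,1\}^{p-1}.$$
The difference of two such $k$ is even if $s\ge1$, and smaller than $h_p$ if $s<1$. It never equals $h_p$, so the edges are disjoint.

Up to a phase, a particle with $\alpha_p=1$ moves up by $h_p$ at each of these pulses. A particle with $\alpha_p=0$ does not move. Each particle thus arrives at its level $k(\alpha)$. The duration is at most $CR(\log n)^{s+3}$.

*Reading $\beta$.* Consider the pulse of duration $\pi g_p^s/\eta$ on the edges $\{k,k+g_p\}$, $k\in\mathcal M$. By the congruences modulo $3$, these edges are disjoint and avoid the levels $k+f_r$, $k\in\mathcal M$. On the plane
$$\Pi_j=\operatorname{span}(\phi_{k(\alpha)},\phi_{k(\alpha)+f_r}),$$
the pulse acts on particle $j$ by $\operatorname{diag}((-1)^{\beta_p},1)$.

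For $\omega\in\{0,1\}^{a_2}$, let $\Sigma_\omega$ be the succession of these pulses for the indices $p$ with $\omega_p=1$. It acts on $\Pi_j$ by $\operatorname{diag}((-1)^{\beta\cdot\omega},1)$, and its duration is at most $C(\log n)^{s+4}$.

*Producing the sign.* Put $\vartheta(\alpha,\beta,r)=\pm\pi$ on the labels of $S$, and $\vartheta=0$ elsewhere. Consider the Walsh coefficients
$$\hat\vartheta(\alpha,\omega,r)=2^{-a_2}\sum_\beta(-1)^{\beta\cdot\omega}\vartheta(\alpha,\beta,r).$$
There are at most $8n$ of them. By Hoeffding's inequality for independent random signs, the signs $\pm$ can be chosen so that
$$|\hat\vartheta|\le C\sqrt{(\log n)/R}\quad\text{everywhere}.$$

Put $\theta_*=(\log n)^4$. Define a real symmetric matrix $X_\omega$ by
$$X_\omega\big(k(\alpha),k(\alpha)+f_r\big)=\frac{f_r^s}{\eta\theta_*}\,\hat\vartheta(\alpha,\omega,r)\qquad\text{for all }\alpha,r,$$
the entries not determined by this formula and symmetry being zero. It joins $\mathcal M$ to its complement. A row indexed by $\mathcal M$ has Euclidean norm at most
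$$\frac{CJ^{s+1/2}}{\eta\theta_*}\sqrt{\frac{\log n}R}\le\frac C{\sqrt{\log n}}\le\frac12.$$
So $X_\omega$ is a mask of type (M2). This is where $J^{2s+1}\le CR$ is used; the same relation separated short terms from long terms in Section 3.

Among $f_1,\dots,f_J$, only $f_r$ belongs to $F_j$. The pulse with mask $X_\omega$ and duration $\theta_*$ therefore preserves $\Pi_j$, and acts there by $\exp(-i\hat\vartheta(\alpha,\omega,r)\sigma_1)$. For every $\omega$, run $\Sigma_\omega$, then this pulse, then $\Sigma_\omega$ again. By Walsh inversion, the total action on $\Pi_j$ is
$$\prod_\omega\exp\big(-i(-1)^{\beta\cdot\omega}\hat\vartheta(\alpha,\omega,r)\sigma_1\big)=\exp\big(-i\vartheta(\alpha,\beta,r)\sigma_1\big).$$
This is $-I$ if $j\in S$, and $I$ otherwise.

### 5.4 End of the proof

The total duration in Section 5.3 is at most $CR(\log n)^{s+4}$. By Propositions 2.1(a) and 4.1(a), every mask used there satisfies $\|(B_j-B_j^0)\circ X\|\le C/k_0$. By Duhamel's formula, replacing $B^0_j$ by $B_j$ causes an error of at most
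$$CR(\log n)^{s+4}/k_0=O(1/\log n).$$

Finally, run the inverse of the program that reads $\alpha$, and then the inverse of the program of Section 5.2. The phases acquired on the way up cancel. We obtain a selector of $S$ with error $O(1/\log n)$ and duration at most $CR(\log n)^{s+9}$. Proposition 4.2 gives Theorem 1.1(b). $\square$

**Remark 5.1.** For fixed $n$ only finitely many selectors are used, so the bound survives small perturbations of the $W_j$. Add $t_j\cos x$ to $W_j$, with small generic $t_j$. By Proposition 2.1(c), for every $k$ the numbers $|b_j(k,k+1)|$ are then nonzero and pairwise distinct. The examples can thus be chosen to satisfy all the hypotheses of [6, Theorem 1.1].

## 6 Random potentials obey a square root law

### 6.1 Composite pulses

We use the following result of Low, Yoder and Chuang [16], in the form of [9, Theorems 3 and 5]. Let $m$ be even. Let $P$ be a real even polynomial of degree at most $m$, and $Q$ a real odd polynomial of degree at most $m-1$, with $P(x)^2+(1-x^2)Q(x)^2\le1$ on $[-1,1]$. Then there are real numbers $\varphi_0,\dots,\varphi_m$ such that
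$$U(\theta)=e^{i\varphi_0\sigma_3}\prod_{a=1}^m\big(e^{i\theta\sigma_1}e^{i\varphi_a\sigma_3}\big)$$
satisfies $\operatorname{Re}U_{11}=P(\cos\theta)$ and $\operatorname{Im}U_{12}=Q(\cos\theta)\sin\theta$. These identities are stated for $\theta\in[0,\pi]$ and extend to all $\theta$ by analyticity. We combine them with Fourier approximation, as in [14].

**Proposition 6.1.** *Fix $K\ge1$ and $\eta>0$, and let $1\le\Lambda\le n$. For each edge $e$ of a finite disjoint family, let $g_e:\mathbf R\to\mathbf R$ be smooth and odd, with $|g_e^{(p)}|\le C_p\Lambda^p$ for all $p\ge0$. There is a program supported on these edges, of duration at most $C\Lambda n^\eta$, with the following property. If the coupling of an edge $e$ is $b\in[-K,K]$, the program acts on its plane by $e^{-ig_e(b)\sigma_1}+O(n^{-2})$.*

*Proof.* Using an even cutoff, choose an odd $\pi$-periodic function $G$ such that $G(\theta)=g_e(2K\theta)$ for $|\theta|\le1/2$ and $|G^{(p)}|\le C_p\Lambda^p$. Let $m$ be the least even integer above $\Lambda n^\eta$. The Fourier sum of degree $m$ of $e^{iG}$ has error at most $C_p\Lambda^pm^{1-p}$, which is $O(n^{-4})$ for a large fixed $p$.

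Divide this sum by $1+Cn^{-4}$ so that its modulus is at most $1$. By the symmetries of $G$, it has the form $P(\cos\theta)+iQ(\cos\theta)\sin\theta$ with $P,Q$ as above. The corresponding $U(\theta)$ lies in $SU(2)$, so $\operatorname{Im}U_{11}$ and $\operatorname{Re}U_{12}$ are $O(n^{-2})$. Hence
$$U(-\theta)U(0)^{-1}=e^{-iG(\theta)\sigma_1}+O(n^{-2}).$$
The left side is a product of $m$ factors $\exp(-i\theta\,e^{i\psi\sigma_3}\sigma_1e^{-i\psi\sigma_3})$, where each $\psi$ is independent of $\theta$. For $\theta=b/(2K)$, these factors are pulses of type (M1) and duration $1/(2K)$. The integer $m$ is the same for all edges, so all edges can be treated in parallel. $\square$

### 6.2 Proof of Theorem 1.2

Only the upper bound remains. There are deterministic constants $K\geq 1$ and $b_0>0$ such that $\|W_j\|_\infty\le K$ and $|b_j(k,k+1)|\ge b_0$ for all $j,k$. Fix $0<\eta<1/8$ and put $\Lambda=n^{1/2+\eta}$. Constants may depend on $\eta$.

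*Step 1: isolation.* Let $w_{j,f}$ be the cosine coefficients of $W_j$, and put $y_{j,f}=\Lambda|w_{j,f}|$. Call particle $j$ *$q$-isolated* if $y_{j,2q}\ge10$ and no other $j'\le n$ satisfies both
$$|y_{j,2q-1}-y_{j',2q-1}|\le10\qquad\text{and}\qquad|y_{j,2q}-y_{j',2q}|\le10.$$
This fails with probability at most $C_q(\Lambda^{-1}+n\Lambda^{-2})\le C'_qn^{-2\eta}$, and the events for different $q$ are independent.

Let $q_0=\lceil2/\eta\rceil$. With probability $1-O(n^{-3})$, every particle is $q$-isolated for some $q\le q_0$. By the Borel–Cantelli lemma, this holds almost surely for all large $n$.

Selectors of disjoint sets compose into a selector of their union. We may therefore assume that all particles of $S$ are $q$-isolated for the same $q$. Write $f=2q-1$, $f'=2q$, $y_j=y_{j,f}$ and $y'_j=y_{j,f'}$. By Proposition 2.1(a) and the decay of the coefficients, there is $k_0$ with $N<k_0\le C\Lambda$ such that
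$$\big|\Lambda|b_j(k,k+f)|-y_j\big|\le\tfrac1{10},\qquad\big|\Lambda|b_j(k,k+f')|-y'_j\big|\le\tfrac1{10}\qquad(k\ge k_0).\tag{5}$$

*Step 2: permutations.* Put $a=\lceil\log_2(K\Lambda+3)\rceil$, and let
$$\mathcal L=\{N+1,\dots,k_0+(f'+1)2^a\}.$$
Then $|\mathcal L|\le C\Lambda$. Apply Proposition 6.1, with $1$ in place of $\Lambda$, to an odd function equal to $\pi/2$ on $[b_0,K]$. It performs any family of disjoint adjacent transpositions for all particles, up to phases.

By odd–even transposition sorting [11, §5.3.4], every permutation of $\mathcal L$ is a product of $|\mathcal L|$ such families. Every permutation is thus realized, up to phases, with duration at most $C\Lambda n^\eta$ and error at most $C\Lambda n^{-2}$.

Given at most $2^a$ disjoint pairs in $\mathcal L$, we can move them to edges $\{k,k+f\}$ with $k\ge k_0$, apply Proposition 6.1, and invert the permutation program. We call this *applying the functions $g_e$ at frequency $f$*. The same can be done at frequency $f'$. The duration and the error obey the same bounds as for a permutation. We omit these errors until the end of the proof.

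*Step 3: the address.* Let $\Gamma:\{0,\dots,2^a-1\}\to\{0,1\}^a$ be a Gray code. This is a bijection with $\Gamma(0)=0$ whose consecutive values differ in one bit. Extend its $p$-th bit to a smooth function $\Gamma_p$ on $[0,\infty)$, whose derivatives of each order are bounded independently of $n$ and $p$. We take $\Gamma_p$ constant within $1/3$ of each integer, and constant on $[m,m+1]$ when the bit does not change there.

Choose distinct levels $k(\alpha),k'(\alpha)\in\mathcal L$ for $\alpha\in\{0,1\}^a$, with $k(0)=N+1$. For $p=1,\dots,a$, pair the levels $k(\alpha)$ whose indices differ only in bit $p$. On all these pairs, apply at frequency $f$ the function
$$b\mapsto\tfrac\pi2\operatorname{sign}(b)\,\Gamma_p(\Lambda|b|).$$
It is smooth because $\Gamma_p$ vanishes near $0$.

Let $m_j=\lfloor y_j\rfloor$. By (5), for particle $j$ the argument of $\Gamma_p$ lies in $[m_j-\frac13,m_j+\frac43]$. Every bit on which $\Gamma(m_j)$ and $\Gamma(m_j+1)$ agree is therefore written correctly. The vector $\phi_{N+1}$ is sent into
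$$\operatorname{span}\big(\phi_{k(\Gamma(m_j))},\ \phi_{k(\Gamma(m_j+1))}\big).$$
Call $m_j$ and $m_j+1$ the addresses of $j$.

*Step 4: the sign.* Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For every $m$, apply on the pair $\{k(\Gamma(m)),k'(\Gamma(m))\}$, at frequency $f'$, the function
$$b\mapsto\pi\operatorname{sign}(b)\sum_{j\in S,\ m\in\{m_j,m_j+1\}}\chi(\Lambda|b|-y'_j).$$
Suppose that $j\in S$ shares an address with another particle $j'$. Then $|y_j-y_{j'}|\le2$, and isolation gives $|y'_j-y'_{j'}|>10$. Moreover $y'_j\ge10$. The bumps in each sum thus have disjoint supports away from $0$, and Proposition 6.1 applies.

By (5), a particle of $S$ receives $-I$ at both of its addresses, and any other particle receives $I$ at both. Inverting Step 3 completes the selector.

Its duration is at most $Ca\Lambda n^\eta\le Cn^{1/2+2\eta}\log n$. Its error is at most $Ca\Lambda n^{-2}=o(1)$. By Proposition 4.2, almost surely $\mathcal C(W_1,\dots,W_n)\le Cn^{1/2+2\eta}\log n$ for all large $n$. Letting $\eta\to0$ along a sequence proves Theorem 1.2. $\square$

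## References

[1] Agrachev, A. and Chambrion, T., *An estimation of the controllability time for single-input systems on compact Lie groups*, ESAIM Control Optim. Calc. Var. 12 (2006), 409–441.

[2] Boscain, U., Caponigro, M., Chambrion, T. and Sigalotti, M., *A weak spectral condition for the controllability of the bilinear Schrödinger equation with application to the control of a rotating planar molecule*, Comm. Math. Phys. 311 (2012), 423–455.

[3] Boussaïd, N., Caponigro, M. and Chambrion, T., *Which notion of energy for bilinear quantum systems?*, arXiv:1302.0815.

[4] Boussaïd, N., Caponigro, M. and Chambrion, T., *Weakly coupled systems in quantum control*, IEEE Trans. Automat. Control 58 (2013), 2205–2216.

[5] Campbell, E., *Random compiler for fast Hamiltonian simulation*, Phys. Rev. Lett. 123 (2019), 070503.

[6] Chambrion, T., *Simultaneous approximate tracking of density matrices for a system of Schrödinger equations*, arXiv:0902.3798.

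[7] Chambrion, T., *A sufficient condition for partial ensemble controllability of bilinear Schrödinger equations with bounded coupling terms*, arXiv:1303.0298.

[8] Chambrion, T., Mason, P., Sigalotti, M. and Boscain, U., *Controllability of the discrete-spectrum Schrödinger equation driven by an external field*, Ann. Inst. H. Poincaré Anal. Non Linéaire 26 (2009), 329–349.

[9] Gilyén, A., Su, Y., Low, G. H. and Wiebe, N., *Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics*, Proc. STOC 2019. Numbering as in arXiv:1806.01838.

[10] Ji, Y., Bian, J., Jiang, M., D'Alessandro, D. and Peng, X., *Time-optimal control of independent spin-1/2 systems under simultaneous control*, arXiv:1810.07905.

[11] Knuth, D. E., *The Art of Computer Programming, Vol. 3: Sorting and Searching*, Addison-Wesley.

[12] Li, J.-S. and Khaneja, N., *Control of inhomogeneous quantum ensembles*, Phys. Rev. A 73 (2006), 030302.

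[13] Lloyd, S. and Montangero, S., *Information theoretical analysis of quantum optimal control*, Phys. Rev. Lett. 113 (2014), 010502.

[14] Low, G. H. and Chuang, I. L., *Optimal Hamiltonian simulation by quantum signal processing*, Phys. Rev. Lett. 118 (2017), 010501.

[15] Low, G. H., Kliuchnikov, V. and Schaeffer, L., *Trading T gates for dirty qubits in state preparation and unitary synthesis*, Quantum 8 (2024), 1375.

[16] Low, G. H., Yoder, T. J. and Chuang, I. L., *Methodology of resonant equiangular composite quantum gates*, Phys. Rev. X 6 (2016), 041067.

[17] Pisier, G., *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, exposé 5.

[18] Salem, R. and Zygmund, A., *On a theorem of Banach*, Proc. Nat. Acad. Sci. USA 33 (1947), 293–295.
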